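# Encompassing Tests and Minimax Combination of Calibrated Expected Shortfall Forecasts without Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what competing Expected Shortfall (ES) forecasts reveal about forecast encompassing when no returns are used. We assume that each forecast is calibrated, in the sense of one unconditional moment condition, and that the ratios of the ES forecasts are bounded. A single number, computed from the distribution of these ratios, then solves two problems. It is the largest reduction of the zero-homogeneous Fissler–Ziegel loss that any forecast combination can guarantee, and a weighted harmonic mean attains it. For i.i.d. data with unrestricted tails, it is also the best error exponent that any encompassing test can guarantee, even a test that sees the returns and the Value at Risk (VaR) forecasts. For $K$ forecasts that are calibrated given past forecasts, we obtain a finite-sample test under arbitrary dependence and show that the minimax cumulative regret against the best forecast is exactly $\log K$. Finally, ideal forecasts of a continuous, monotone, location-scale equivariant risk measure reveal which of two nested information sets is larger if and only if the risk measure is concave or convex in mixtures. The ES has this property and the VaR does not.

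## 1 Introduction

Capital requirements for market risk are now based on the Expected Shortfall (ES), so banks and supervisors have to choose among, or combine, competing ES forecasts. No loss function is strictly consistent for the ES alone. Comparisons therefore rely on the joint loss functions of Fissler and Ziegel (2016) for the ES and the Value at Risk (VaR), usually on the zero-homogeneous one known as FZ0 (Patton et al., 2019).

One forecast encompasses its rivals if combining it with them brings no improvement. Building on Giacomini and Komunjer (2005), Dimitriadis and Schnaitmann (2021) test this hypothesis for the ES by regressing returns on forecasts. They pursue two aims: a test that requires only ES forecasts, and a theoretical basis for combining such forecasts. Both aims meet obstacles. Their stand-alone test contains a quantile equation that may be misspecified. The link function that combines the forecasts is postulated rather than derived. Moreover, tests and weights depend on the few returns beyond the VaR, of which about 70 are expected in their eleven-year evaluation sample.

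In this paper, we solve both problems in a minimax sense for calibrated forecasts. Calibration here is one moment condition per forecaster, which holds for anyone who reports the correct VaR and ES given their own information. Write $e_1,\dots,e_K$ for the ES forecasts, suppose that their ratios are bounded, and let

$$G=\max_{\lambda}\ \mathbb E\log\sum_{j=1}^K\lambda_j\frac{e_1}{e_j},$$

where $\lambda$ ranges over probability vectors. This number involves no returns, no VaR forecasts and no probability level.

Our main result, Theorem 2.5, gives $G$ two meanings. First, it is the largest gain in expected FZ0 loss over forecast 1 that any link function can guarantee, and a weighted harmonic mean attains it. Second, for i.i.d. data, it is the best exponential rate at which any test can be guaranteed to accumulate evidence against the hypothesis that forecast 1 encompasses the others. A test based on the ES forecasts alone attains this rate. In the worst case, the evidence against encompassing thus equals the gain from combination.

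Three further results complete the picture. For ideal forecasts with values in a compact set, we determine exactly which joint distributions of ES forecasts are compatible with encompassing. For dependent data and forecasts that are calibrated given past forecasts, we give a finite-sample test and show that the minimax cumulative regret against the best forecaster is $\log K$, at every horizon and probability level. Finally, among continuous, monotone, location-scale equivariant risk measures, we characterize those whose ideal forecasts reveal the direction of encompassing. They include the ES and exclude the VaR.

These results have a price. The calibration assumption takes the place of the returns and cannot be checked without them, so our test is not valid against arbitrary rivals. Corollary 2.6 quantifies the effect of miscalibration on the combination. Furthermore, optimality refers to the worst case over unrestricted tails. In a particular model, returns can reveal gains that the forecasts do not.

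Evaluation without outcomes is known for mean forecasts (Patton and Timmermann, 2012; Krüger and Ziegel, 2021). Holzmann and Eulert (2014) show that more information lowers the average ES. This reflects that the ES is a minimized expected loss (Embrechts et al., 2021; Frongillo and Kash, 2021). Our necessary condition for encompassing is a conditional form of their observation. The ES combinations of Taylor (2020) and Dimitriadis et al. (2020) use returns, as do the backtests of Bayer and Dimitriadis (2022), Wang et al. (2022) and Wang and Yu (2026). Coelho (2026) studies how the number of exceedances limits return-based comparisons.

We also borrow several tools. The harmonic link is a form of quasi-arithmetic pooling (Neyman and Roughgarden, 2023) and resembles covariance intersection (Julier and Uhlmann, 1997). Minimax prediction under constraints follows Grünwald and Dawid (2004). For binary outcomes, see Balsubramani and Freund (2015) and Arieli et al. (2018). The number $G$ is the growth rate of a log-optimal portfolio, our adaptive weights are those of Cover (1991), and the duality between growth and testing is treated in general by Larsson et al. (2025). Given these tools, the guarantees are short. The main contribution lies in the converse results, which show that nothing more can be guaranteed, and in the characterization of risk measures.

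Section 2 develops the theory, Section 3 gives two examples and Section 4 concludes. The proofs are in Appendix A.

## 2 Theory

We work with the loss $L_{t+1}$, which is the negative of the return, and fix a tail probability $\alpha\in(0,1)$. The VaR is a $(1-\alpha)$-quantile of the loss. For a distribution with finite mean,

$$\operatorname{ES}(L)=\min_{q\in\mathbb R}\mathbb E\,z(q,L),\qquad z(q,l)=q+\frac{(l-q)_+}{\alpha},\tag{2.1}$$

and the minimizers are the $(1-\alpha)$-quantiles (Rockafellar and Uryasev, 2002).

At time $t$, each of $K\ge2$ forecasters issues a pair $(q_{j,t},e_{j,t})\in\mathbb R\times(0,\infty)$. We omit $t$ when only one period is involved. With our signs, the FZ0 loss is

$$\rho(L,q,e)=\frac{z(q,L)}{e}-1+\log e .$$

We write $\rho_j=\rho(L,q_j,e_j)$ and $B_j=z(q_j,L)/e_j$, and assume throughout that $B_j$ and $\log e_j$ are integrable.

A *model* specifies the joint distribution of the losses, the forecasts and the forecasters' information. A *link* is any measurable map $g=(g^q,g^e)$ from the $K$ forecast pairs to $\mathbb R\times(0,\infty)$. Its loss is denoted by $\rho_g$, and we set $\mathbb E\rho_g=\infty$ if the positive part of $\rho_g$ is not integrable.

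**Definition 2.1 (Ideal and Calibrated Forecasts).** A forecast $(q_j,e_j)$ is *ideal* for an information set $\mathcal G_j$ if it is $\mathcal G_j$-measurable and consists of a VaR and the ES of $L$ given $\mathcal G_j$. It is *calibrated* if $\mathbb E B_j=1$.

Calibration is a relative form of the backtest condition of Acerbi and Székely (2017). It is much weaker than being ideal, which implies $\mathbb E[B_j\mid\mathcal G_j]=1$. A calibrated forecast satisfies

$$\mathbb E\rho_j=\mathbb E\log e_j.\tag{2.2}$$

**Definition 2.2 (Forecast Encompassing).** Forecaster 1 *encompasses* the others if $(q_1,e_1)$ is ideal for an information set $\mathcal F$ that contains all $K$ forecasts.

Let $d(u)=u-1-\log u$, which is nonnegative and vanishes only at $u=1$. If $\operatorname{ES}(L\mid\mathcal F)=e_0>0$, then (2.1) shows that every $\mathcal F$-measurable pair $(q,e)$ satisfies

$$\mathbb E\Big[\frac{z(q,L)}{e}\,\Big|\,\mathcal F\Big]\ge\frac{e_0}{e},\qquad \mathbb E[\rho(L,q,e)\mid\mathcal F]\ge\log e_0+d(e_0/e).\tag{2.3}$$

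Hence no link improves on an encompassing forecaster. Definition 2.2 therefore implies the joint encompassing hypothesis of Dimitriadis and Schnaitmann (2021) for all link functions at once.

### 2.1 The Encompassing Principle without Outcomes

We first ask for which risk measures the forecasts alone reveal the direction of encompassing.

Let $\mathcal P$ be the class of distributions on $\mathbb R$ with finite mean and an almost everywhere positive density. Call $\Gamma:\mathcal P\to\mathbb R$ *regular* if it is increasing in the usual stochastic order, continuous in the Wasserstein-1 distance, and satisfies $\Gamma(aL+b)=a\Gamma(L)+b$ for $a>0$ and $b\in\mathbb R$. The VaR and the ES are regular. Call $\Gamma$ *concave in mixtures* if it is a concave function on the convex set $\mathcal P$, and define convexity likewise.

A distribution on $\mathbb R^2$ with finite means is *nested* if it is the law of $(\Gamma(L\mid\mathcal F),\Gamma(L\mid\mathcal G))$ for some $\mathcal G\subseteq\mathcal F$ and some integrable $L$ with conditional distributions in $\mathcal P$. The first coordinate then belongs to the better informed forecaster.

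**Theorem 2.3 (Identification from the Forecasts Alone).** For a regular risk measure $\Gamma$, the following are equivalent.

(a) If the laws of $(r_1,r_2)$ and $(r_2,r_1)$ are both nested, then $r_1=r_2$ almost surely.

(b) $\Gamma$ is concave in mixtures or convex in mixtures.

The ES is concave in mixtures by (2.1). The VaR is neither concave nor convex. To see this, mix two normal distributions with VaR zero and one in equal parts. As the variance of one of them grows, the VaR of the mixture tends to that of the other.

For the VaR, there are consequently two models with the same distribution of forecasts in which the roles of the better and the less informed forecaster are exchanged. For the ES, this cannot happen unless the forecasts coincide.

### 2.2 Forecast Encompassing for the Expected Shortfall

The next result lists all restrictions that encompassing places on the distribution of ideal ES forecasts.

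**Theorem 2.4 (Observable Content of Encompassing).** Let $P$ be a distribution of $(e_1,\dots,e_K)$ with compact support in $(0,\infty)^K$. Consider all models with ideal forecasts whose ES components have distribution $P$. Such models exist, and the following are equivalent.

(a) In at least one of these models, forecaster 1 encompasses the others.

(b) $\mathbb E[e_1\mid e_j]\le e_j$ almost surely, for every $j$.

(c) There is no link with $\mathbb E\rho_g<\mathbb E\rho_1$ in all of these models.

Thus the ES forecasts refute encompassing exactly when some combination is certain to improve on forecaster 1. No relation between the VaR and the ES is assumed.

### 2.3 Minimax Tests and Combinations

Since the FZ0 loss is used for its scale invariance, we now base the analysis on the ratios

$$X=(X_1,\dots,X_K),\qquad X_j=e_1/e_j .$$

Let $\Delta$ be the set of probability vectors in $\mathbb R^K$. For $\lambda\in\Delta$, the *harmonic link* is given by

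$$\frac1{e_\lambda}=\sum_{j=1}^K\frac{\lambda_j}{e_j},\qquad \frac{q_\lambda}{e_\lambda}=\sum_{j=1}^K\lambda_j\frac{q_j}{e_j}.\tag{2.4}$$

The combined ES does not depend on the VaR forecasts. If $q_j\le e_j$ for all $j$, then $q_\lambda\le e_\lambda$, so the link creates no crossings.

Let $R$ be a distribution with compact support in $\{1\}\times(0,\infty)^{K-1}$. Define

$$G(R)=\max_{\lambda\in\Delta}\mathbb E_R\log(\lambda^\top X),\qquad W_n(\lambda)=\prod_{t=1}^n\lambda^\top X_t,$$

where $X_t$ is the ratio vector of period $t$, and let $\lambda^*$ be a maximizer.

We consider two classes of models. The class $\mathcal M(R)$ contains all models with calibrated forecasts and $X\sim R$. Call a model *standard* if all forecasts are ideal and $L$ has a positive continuous density given the forecasters' pooled information. The class $\mathcal M^*(R)$ contains the standard models in $\mathcal M(R)$.

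**Theorem 2.5 (Minimax Combination and Minimax Encompassing Test).** Let $R$ have compact support as above.

(a) For both $\mathcal M=\mathcal M(R)$ and $\mathcal M=\mathcal M^*(R)$,

$$\sup_{g}\ \inf_{\mathcal M}\ \big(\mathbb E\rho_1-\mathbb E\rho_g\big)=G(R).$$

The harmonic link with weights $\lambda^*$ attains the supremum. If another link attains it and $g^e$ is a function of the ES forecasts alone that is homogeneous of degree one, then $g^e=e_{\lambda^*}$ almost surely.

(b) Consider $n$ i.i.d. observations and $\delta\in(0,1)$. The test that rejects when $W_n(\lambda^*)\ge1/\delta$ has rejection probability at most $\delta$ in every model with calibrated forecasts in which forecaster 1 encompasses the others.

Conversely, let $\varphi$ be any test based on the ES forecasts, the VaR forecasts and the losses. Suppose that $\mathbb E\varphi\le\delta$ in every standard model in which forecaster 1 encompasses the others. Then, for all $b>0$,

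$$\inf_{\mathcal M^*(R)}\mathbb E\varphi\ \le\ \mathbb P_R\big(W_n(\lambda^*)\ge b\big)+b\delta.\tag{2.5}$$

(c) $G(R)>0$ if and only if $\mathbb E_RX_j>1$ for some $j$.

To interpret part (b), take $\delta=\exp(-n\gamma)$. If $\gamma<G(R)$, the power of our test tends to one uniformly over $\mathcal M(R)$, by the law of large numbers. If $\gamma>G(R)$, the worst-case power of every test tends to zero, as (2.5) shows with $b=\exp(n\gamma')$ and $G(R)<\gamma'<\gamma$. Hence $G(R)$ is the optimal error exponent. If $G(R)=0$, we may take $W_n(\lambda^*)=1$, and no test has worst-case power above its level.

For forecasts that are not calibrated, part (a) requires only $K$ numbers from the returns.

**Corollary 2.6 (Miscalibrated Forecasts).** Fix $\beta_1,\dots,\beta_K>0$ and $R$ as above. Over all models with $X\sim R$ and $\mathbb EB_j=\beta_j$, the largest guaranteed gain over forecaster 1 is $d(\beta_1)+G(R_\beta)$, where $R_\beta$ is the law of $(\beta_1X_j/\beta_j)_j$. It is attained by the optimal harmonic link for the forecasts $(q_j,\beta_je_j)$.

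One might expect a better guarantee over $\mathcal M(R)$ if the joint distribution of all VaR and ES forecasts is known. There is none if all $\lambda_j^*$ are positive and $\max_jq_j<e_{\lambda^*}$. Given the forecasts, let $L=e_{\lambda^*}$ with probability $\alpha$ and $L=\min_jq_j-1$ otherwise. Then $\mathbb EB_j=\mathbb E[X_j/\lambda^{*\top}X]=1$ by the first-order conditions (A.3) below. The true conditional ES is $e_{\lambda^*}$, so by (2.3) no link gains more than $G(R)$.

### 2.4 Unknown Weights and Dependent Data

In practice, $R$ is unknown and the data are dependent. Let $\mathcal H_t$ be generated by all ES forecasts issued before time $t$.

**Assumption 2.7.** For all $j$ and $t$, it holds that $\mathbb E[B_{j,t}\mid\mathcal H_t]=1$.

This holds for ideal forecasters who can see the ES forecasts of earlier periods. It imposes neither stationarity nor mixing.

For a probability measure $\mu$ on $\Delta$, put $W_0(\lambda)=1$ and

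$$W_n=\int W_n(\lambda)\,\mu(d\lambda),\qquad \hat\lambda_t=\frac{1}{W_{t-1}}\int\lambda\,W_{t-1}(\lambda)\,\mu(d\lambda).$$

Let $\rho_{c,t}$ be the loss of the harmonic link with weights $\hat\lambda_t$. The statistic $W_n$ serves both as a test and as a bound on the gain.

**Proposition 2.8.** Under Assumption 2.7, the following statements hold.

(a) If forecaster 1 encompasses the others at every $t$, with an information set $\mathcal F_t\supseteq\mathcal H_t$, then $\mathbb P(\sup_nW_n\ge1/\delta)\le\delta$.

(b) For every $n$, $\ \sum_{t=1}^n(\mathbb E\rho_{1,t}-\mathbb E\rho_{c,t})\ge\mathbb E\log W_n$.

(c) If $\mu$ is uniform on $\Delta$ and $(X_t)$ is stationary and ergodic with a marginal distribution $R$ as in Theorem 2.5, then $\liminf_n n^{-1}\log W_n\ge G(R)$ almost surely.

We can also determine the exact cost of not knowing the best forecaster. A *combination rule* issues a pair in $\mathbb R\times(0,\infty)$ at each $t$, and may use all current and past forecasts and all past losses. Denote its loss by $\tilde\rho_t$.

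**Theorem 2.9 (Minimax Regret).** For every $n\ge1$, $K\ge2$ and $\alpha\in(0,1)$,

$$\inf_{\text{rules}}\ \sup_{\text{models}}\ \Big\{\sum_{t=1}^n\mathbb E\tilde\rho_t-\min_j\sum_{t=1}^n\mathbb E\rho_{j,t}\Big\}=\log K,$$

where the supremum is over all models that satisfy Assumption 2.7. The harmonic link with weights $\hat\lambda_t$ attains this value when $\mu$ is uniform on the $K$ vertices of $\Delta$. The value is unchanged if all forecasts are ideal and one unknown forecaster encompasses the others at every $t$.

For two forecasts, the usual decision rule tests both encompassing hypotheses. It selects a forecast after one rejection and combines after two. If the ES forecasts differ with positive probability, then $\mathbb E[X_2+1/X_2]>2$, so at least one of $\mathbb E[e_1/e_2]$ and $\mathbb E[e_2/e_1]$ exceeds one. Under the conditions of Proposition 2.8(c), the rule therefore eventually reaches a decision. If the two forecasts are equally accurate, (2.2) and Jensen's inequality show that both hypotheses are eventually rejected.

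Assumption 2.7 is restrictive for persistent forecasts that ignore each other. Under unconditional calibration alone, the guarantee of Theorem 2.5(a) still holds in each period. Encompassing then still implies the moment inequalities $\mathbb EX_j\le1$, which can be tested with standard methods for dependent data.

## 3 Examples

### 3.1 Nested Information

Let $q_2$ equal $1$ or $1.5$ with equal probability. Let $\mathbb P(L>x\mid q_2)=\alpha(q_2/x)^3$ for $x\ge1$, where $\alpha\le1/4$. Forecaster 2 observes $q_2$, while forecaster 1 has no information. Their ideal forecasts satisfy $q_1=(\mathbb Eq_2^3)^{1/3}\approx1.298$ and $e_j=1.5\,q_j$.

We test the false hypothesis that forecaster 1 encompasses forecaster 2. Since $\mathbb E[q_2/q_1]\le1$, we have $\lambda^*=(0,1)$ and

$$G(R)=\mathbb E\log(q_1/q_2)\approx0.058 .$$

The expectation of $\log W_n(\lambda^*)$ passes the 5% critical value $\log20$ after 52 observations, whatever the value of $\alpha$. At $\alpha=2.5\%$, such a sample contains 1.3 exceedances on average.

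### 3.2 Equally Accurate Forecasts

Let two calibrated forecasts have $X_2=r$ or $X_2=1/r$ with equal probability, where $r>1$. Then $\lambda^*=(1/2,1/2)$ and

$$G(R)=\log\frac{1+r}{2\sqrt r}.$$

The harmonic link improves on both forecasts by at least this amount.

The arithmetic mean offers no such guarantee. If the VaR forecasts are nonnegative, its expected loss is at least $\mathbb E\log\{(e_1+e_2)/2\}-1=\mathbb E\rho_1+G(R)-1$. As $r$ grows, it becomes arbitrarily worse than both of its inputs.

## 4 Conclusion

For calibrated ES forecasts with bounded ratios, the best guaranteed gain from combination equals the best guaranteed error exponent of an encompassing test on i.i.d. data. The optimal weights and the optimal test require only the ES forecasts, and the optimal link under the FZ0 loss is harmonic. The underlying property is concavity in mixtures, which the ES has and the VaR lacks.

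The least favorable models have unrestricted tails and unrestricted ratios of VaR to ES. Shape restrictions may allow larger guaranteed gains, and their exact values remain open. So does the optimal use of returns when calibration is known only approximately.

## References

Acerbi, C. and Székely, B. (2017). General properties of backtestable statistics. Working paper, SSRN.

Arieli, I., Babichenko, Y. and Smorodinsky, R. (2018). Robust forecast aggregation. *Proceedings of the National Academy of Sciences*, 115.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27.

Balsubramani, A. and Freund, Y. (2015). Optimally combining classifiers using unlabeled data. *Conference on Learning Theory*.

Bayer, S. and Dimitriadis, T. (2022). Regression-based expected shortfall backtesting. *Journal of Financial Econometrics*, 20.

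Coelho, R. (2026). Comparing tail forecasts: the number of exceedances is the sample size. arXiv:2610.40366.

Cover, T. M. (1991). Universal portfolios. *Mathematical Finance*, 1.

Cover, T. M. and Ordentlich, E. (1996). Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42.

Dimitriadis, T., Liu, X. and Schnaitmann, J. (2020). Encompassing tests for Value at Risk and Expected Shortfall multi-step forecasts based on inference on the boundary. arXiv:2009.07341.

Dimitriadis, T. and Schnaitmann, J. (2021). Forecast encompassing tests for the expected shortfall. *International Journal of Forecasting*, 37. arXiv:1908.04569.

Embrechts, P., Mao, T., Wang, Q. and Wang, R. (2021). Bayes risk, elicitability, and the Expected Shortfall. *Mathematical Finance*, 31.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Annals of Statistics*, 44.

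Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika*, 108.

Giacomini, R. and Komunjer, I. (2005). Evaluation and combination of conditional quantile forecasts. *Journal of Business & Economic Statistics*, 23.

Grünwald, P. D. and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32.

Holzmann, H. and Eulert, M. (2014). The role of the information set for forecasting, with applications to risk management. *Annals of Applied Statistics*, 8.

Julier, S. J. and Uhlmann, J. K. (1997). A non-divergent estimation algorithm in the presence of unknown correlations. *American Control Conference*.

Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review*, 101.

Krüger, F. and Ziegel, J. F. (2021). Generic conditions for forecast dominance. *Journal of Business & Economic Statistics*, 39.

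Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Annals of Statistics*, 53.

Neyman, E. and Roughgarden, T. (2023). From proper scoring rules to max-min optimal forecast aggregation. *Operations Research*, 71.

Patton, A. J. and Timmermann, A. (2012). Forecast rationality tests based on multi-horizon bounds. *Journal of Business & Economic Statistics*, 30.

Patton, A. J., Ziegel, J. F. and Chen, R. (2019). Dynamic semiparametric models for expected shortfall (and Value-at-Risk). *Journal of Econometrics*, 211.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26.

Taylor, J. W. (2020). Forecast combinations for value at risk and expected shortfall. *International Journal of Forecasting*, 36.

Wang, Q., Wang, R. and Ziegel, J. (2022). E-backtesting. arXiv:2209.00991.

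Wang, R. and Yu, J. (2026). E-backtesting Expected Shortfall without Value-at-Risk forecasts under time-series models. arXiv:2610.17681.

## A Proofs

All guarantees rest on one inequality. Let $h_1,\dots,h_K\ge0$ have a positive sum, and put $e=1/\sum_jh_j$ and $q=e\sum_jh_jq_j$. Since $z$ is convex in its first argument,

$$\rho(L,q,e)\le\sum_jh_j\,z(q_j,L)-1-\log\sum_jh_j.\tag{A.1}$$

The harmonic link corresponds to $h_j=\lambda_j/e_j$.

All converse results for the ES rest on the following construction. It places the variation of the ES in rare losses, in the spirit of Bahadur and Savage (1956). It then adjusts each forecaster's uncertainty about the VaR by splitting a prior into posteriors, as in Kamenica and Gentzkow (2011).

**Lemma A.1.** Let $e_0,e_1,\dots,e_K$ take values in a compact subset of $(0,\infty)$ and satisfy $\mathbb E[e_0\mid e_j]\le e_j$ for all $j\ge1$. Let $p\in(0,1/2)$. On an extension of the probability space, there are a loss $L$, information sets $\mathcal G_1,\dots,\mathcal G_K\subseteq\mathcal F$, and a normal variable $N$ with VaR $-1$ and ES $0$ that is independent of $\mathcal F$, with the following properties.

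(i) $\operatorname{ES}(L\mid\mathcal F)=e_0$ and $\operatorname{ES}(L\mid\mathcal G_j)=e_j$. The forecasts $q_j=\operatorname{VaR}(L\mid\mathcal G_j)$ are bounded, and the model is standard.

(ii) There is an event $A\in\mathcal F$ of probability $1-p$, independent of $(e_0,\dots,e_K)$, on which all $q_j$ equal $-1$. Moreover, $\mathbb P(A\cap\{L=N\})\ge1-2p$.

(iii) If $e_0=e_j$, we may take $\mathcal G_j=\mathcal F$, so that forecaster $j$ encompasses the others.

*Proof.* Let $C$ be an upper bound for all $e_j$.

*Step 1: a hidden scale.* Let $\bar\sigma>1$. For a distribution $w$ on $\{1/2,1,\bar\sigma\}$, let $s(w)$ be the ES of $\sigma N$, where $\sigma\sim w$ is independent of $N$. The function $s$ is continuous and vanishes at the three point masses $\delta_{1/2}$, $\delta_1$ and $\delta_{\bar\sigma}$.

Since $\mathbb P(N>-2)>\alpha>\mathbb P(N>-1/\bar\sigma)$, there is a mixture $w^\circ$ of $\delta_{1/2}$ and $\delta_{\bar\sigma}$ under which $\sigma N$ has VaR $-1$. Its weight on $\bar\sigma$ is at least $\mathbb P(N>-2)-\alpha$. Hence

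$$s(w^\circ)\ge-1+\{\mathbb P(N>-2)-\alpha\}\,\bar\sigma\,\mathbb EN_+/\alpha .$$

Choose $\bar\sigma$ so large that $p\,s(w^\circ)\ge C$. Under $(1-u)\delta_1+uw^\circ$, the VaR is $-1$ for every $u\in[0,1]$, and so the ES is $u\,s(w^\circ)$. Draw $\sigma$ from $(1-p)\delta_1+pw^\circ$, independently of $(e_0,\dots,e_K)$.

*Step 2: signals.* For each $v\in[0,C]$, we construct a signal about $\sigma$ all of whose posteriors $w$ satisfy $s(w)=v$.

If $\sigma=1$, the signal is $0$. If $\sigma\ne1$, it is $0$ with the probability $\theta\in[0,1]$ that solves

$$\frac{p\theta}{1-p+p\theta}\,s(w^\circ)=v .$$

After the signal $0$, the posterior has $s=v$ and VaR $-1$.

On the remaining event, $\sigma$ has distribution $w^\circ$. Since $s(w^\circ)>v$, the intermediate value theorem gives a point with $s=v$ between $\delta_{1/2}$ and $w^\circ$, and another between $\delta_{\bar\sigma}$ and $w^\circ$. Take those nearest to the point masses. They are monotone in $v$, and hence measurable. As $w^\circ$ is a mixture of the two, they are the posteriors of two further signal values.

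Let $\xi_j$ be such a signal for $v_j=e_j-\mathbb E[e_0\mid e_j]\in[0,C]$, generated with independent randomization. Put

$$\mathcal G_j=\sigma\{e_j,\xi_j\},\qquad \mathcal F=\sigma\{e_0,\dots,e_K,\sigma,\xi_1,\dots,\xi_K\}.$$

Given $e_j$, the signal $\xi_j$ is independent of $e_0$. Therefore $\mathbb E[e_0\mid\mathcal G_j]=\mathbb E[e_0\mid e_j]$.

*Step 3: the loss.* Take $N$ independent of $\mathcal F$ and choose $c>0$ with $\mathbb P(N>c)\le p$. With $U=\sigma N$ and $\chi(u)=(u-c)_+^2$, define

$$L=U+\alpha e_0\,\frac{\chi(U)}{\mathbb E[\chi(U)\mid\sigma]} .$$

Given $\mathcal F$, this is a continuously differentiable function of $U$ with derivative at least one. So $L$ has a positive, continuous and uniformly bounded conditional density. By dominated convergence, the same holds given any $\mathcal G\subseteq\mathcal F$.

For such a $\mathcal G$, the VaR $q$ of $U$ given $\mathcal G$ lies in $[-\bar\sigma,-1/2]$. Since $q<c$, we have $\{L>q\}=\{U>q\}$, so $q$ is also the VaR of $L$. Furthermore,

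$$z(q,L)=z(q,U)+e_0\,\frac{\chi(U)}{\mathbb E[\chi(U)\mid\sigma]} .$$

Taking conditional expectations gives

$$\operatorname{ES}(L\mid\mathcal G)=\operatorname{ES}(U\mid\mathcal G)+\mathbb E[e_0\mid\mathcal G].$$

The right-hand side equals $e_0$ for $\mathcal G=\mathcal F$, and it equals $v_j+\mathbb E[e_0\mid e_j]=e_j$ for $\mathcal G=\mathcal G_j$. This proves (i).

For (ii), take $A=\{\sigma=1\}$ and note that $L=N$ on $A\cap\{N\le c\}$. The VaR given $\mathcal F$ also equals $-1$ on $A$, which gives (iii). ∎

**Proof of Theorem 2.3.** *(b) implies (a).* Let $\Gamma$ be concave in mixtures, and let $r_1=\Gamma(L\mid\mathcal F)$ and $r_2=\Gamma(L\mid\mathcal G)$ with $\mathcal G\subseteq\mathcal F$.

Given $\mathcal G$, draw i.i.d. copies of the random distribution of $L$ given $\mathcal F$. By the strong law of large numbers, their averages converge to the distribution of $L$ given $\mathcal G$, both weakly and in the first absolute moment. They therefore converge in the Wasserstein-1 distance. Concavity and continuity yield $\mathbb E[r_1\mid\mathcal G]\le r_2$, and hence $\mathbb E[r_1\mid r_2]\le r_2$.

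If the law of $(r_2,r_1)$ is also nested, then $\mathbb E[r_2\mid r_1]\le r_1$. Taking expectations shows that both inequalities are equalities. For the strictly convex function $\psi(x)=\sqrt{1+x^2}$, Jensen's inequality now gives $\mathbb E\psi(r_1)\ge\mathbb E\psi(r_2)\ge\mathbb E\psi(r_1)$. Equality forces $r_1=r_2$. The convex case is the same, with the two conditional inequalities reversed.

*(a) implies (b).* Suppose that $\Gamma$ is neither concave nor convex. We construct a symmetric nested law that is not concentrated on the diagonal.

A finite mixture $F=\sum_ip_iF_i$ in $\mathcal P$ has a *jump measure*, namely the restriction of $\sum_ip_i\delta_{\Gamma(F_i)-\Gamma(F)}$ to $\mathbb R\setminus\{0\}$. By equivariance, shifting all $F_i$ leaves this measure unchanged, and rescaling them dilates it.

By assumption, there are jump measures $\nu_+$ and $\nu_-$ with positive and negative first moment. Let $\mathcal X=\{\pm x_1,\dots,\pm x_m\}$, with distinct $x_i>0$, contain both supports. Let $\mathcal C\subseteq\mathbb R^{\mathcal X}$ be the convex cone generated by the jump measures supported on $\mathcal X$.

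*Step 1: the closure of $\mathcal C$ contains every nonnegative measure on $\mathcal X$ with first moment zero.* Such a measure is a nonnegative combination of measures $y\delta_{-x}+x\delta_y$ with $x,y\in\{x_1,\dots,x_m\}$, so it suffices to approximate these.

Let $F$ be the standard logistic distribution function, with density $f$. Put $F_u(l)=(1-u)F(l)+uF(l-1)$ and $r(u)=\Gamma(F_u)$. Since $|(\log f)'|\le1$, we have $F(l)-F(l-1)\le3f(l)$, and the density of $F_u$ is at least $f(l)/8$ on $[l-1,l]$. For $0<h\le1/24$, it follows that

$$F_u(l)\ge F_{u+h}(l)\ge F_u(l-24h).$$

Thus $0\le r(u+h)-r(u)\le24h$. Since $r(1)-r(0)=1$, the Lipschitz function $r$ has a positive derivative at some $u_0\in(0,1)$.

For small $\varepsilon>0$, choose $u_-<u_0<u_+$ with $r(u_-)=r(u_0)-\varepsilon x$ and $r(u_+)=r(u_0)+\varepsilon y$. As $\varepsilon\to0$, both points tend to $u_0$, and $(u_+-u_0)/(u_0-u_-)\to y/x$. Write $F_{u_0}$ as a mixture of $F_{u_-}$ and $F_{u_+}$ and rescale by $1/\varepsilon$. The resulting jump measures are supported on $\{-x,y\}$ and converge to $(y\delta_{-x}+x\delta_y)/(x+y)$.

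*Step 2: the counting measure on $\mathcal X$ is an interior point of $\mathcal C$.* A measure close to it has a small first moment. Subtracting a small nonnegative multiple of $\nu_+$ or $\nu_-$ leaves a nonnegative measure with first moment zero. By Step 1, a neighborhood of the counting measure therefore lies in the closure of $\mathcal C$. A convex set in finite dimension has the same interior as its closure.

*Step 3: a symmetric model.* For $k\in\mathbb Z^m$, let $a(k)=\sum_ik_ix_i$, and let $\pi(k)$ be the probability mass function proportional to $\exp(-\eta\|k\|_1)$. Write $k\sim k'$ for lattice neighbors and put

$$\nu_k=\sum_{k'\sim k}\sqrt{\pi(k')/\pi(k)}\;\delta_{a(k')-a(k)} .$$

Each $\nu_k$ has weight $\exp(\pm\eta/2)$ at every point of $\mathcal X$. There are only finitely many such measures, and for small $\eta>0$ they all belong to $\mathcal C$. Hence, for a small $\varepsilon>0$, every $\varepsilon\nu_k$ is a convex combination of jump measures, where the trivial mixture supplies the zero measure.

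Draw $k$ from $\pi$. Then draw a mixture according to this convex combination, and shift it so that its risk measure equals $a(k)$. Let $\mathcal G$ record these two draws. Next draw a component of the mixture, and let $\mathcal F$ record it as well. Finally draw $L$ from that component.

Only finitely many distributions occur up to shifts, so all variables are integrable. Off the diagonal, the law of $(\Gamma(L\mid\mathcal F),\Gamma(L\mid\mathcal G))$ is

$$\varepsilon\sum_k\sum_{k'\sim k}\sqrt{\pi(k)\pi(k')}\;\delta_{(a(k'),a(k))}.$$

This measure is symmetric and nonzero, so (a) fails. ∎

**Proof of Theorem 2.4.** Lemma A.1 with $e_0=\min_je_j$ shows that the class of models is nonempty.

Under (a), inequality (2.3) gives $\mathbb E[e_1/e_j\mid e_j]\le\mathbb E[B_j\mid e_j]=1$, which is (b). Lemma A.1 with $e_0=e_1$ shows that (b) implies (a). By (2.2) and (2.3), (a) implies (c).

Suppose that (b) fails for some $j$, so that $E=\{\mathbb E[e_1\mid e_j]>e_j\}$ has positive probability. Apply (A.1) with $h_1=1/e_1$, $h_j=\varepsilon\mathbf 1_E$ and all other weights zero. In every model with ideal forecasts, the resulting link satisfies

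$$\mathbb E\rho_g-\mathbb E\rho_1\le\mathbb E\big[\mathbf 1_E\{\varepsilon e_j-\log(1+\varepsilon e_1)\}\big].$$

The right-hand side depends only on $P$. It vanishes at $\varepsilon=0$, where its derivative is $\mathbb E[\mathbf 1_E(e_j-e_1)]<0$. Hence (c) fails. ∎

**Proof of Theorem 2.5.** For the harmonic link, (A.1) gives

$$\rho_1-\rho(L,q_\lambda,e_\lambda)\ge\log(\lambda^\top X)+B_1-\sum_j\lambda_jB_j.\tag{A.2}$$

Differentiating $\mathbb E\log(\lambda^\top X)$ at $\lambda^*$ in the direction of the $j$-th vertex gives

$$\mathbb E_R\big[X_j/\lambda^{*\top}X\big]\le1\qquad\text{for all }j.\tag{A.3}$$

The $\lambda^*$-weighted average of these expectations is one, so equality holds whenever $\lambda_j^*>0$.

*Part (a).* By (A.2), the harmonic link with weights $\lambda^*$ gains at least $G(R)$ in every model of $\mathcal M(R)$. It remains to find models in $\mathcal M^*(R)$ in which no link gains much more.

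Choose $M>0$ with $|\log X_j|\le M$ for all $j$, and let $D>4M$. Draw $X\sim R$ and, independently, $S$ uniformly on $[0,D]$. Put $e_j=\exp(S)/X_j$, denote the law of $(e_1,\dots,e_K)$ by $P$, and define

$$e_0=\begin{cases}e_{\lambda^*}&\text{if }S\in[2M,D-2M],\\ \min_je_j&\text{otherwise.}\end{cases}$$

We check the condition of Lemma A.1. If $\log e_j\in[M,D-M]$, the conditional distribution of $X$ given $e_j$ is $R$. Since $e_0\le e_{\lambda^*}=e_jX_j/\lambda^{*\top}X$, inequality (A.3) gives $\mathbb E[e_0\mid e_j]\le e_j$. For all other values of $e_j$, we have $S\notin[2M,D-2M]$, and so $e_0\le e_j$.

The lemma yields a model in $\mathcal M^*(R)$ whose true conditional ES is $e_0$. By (2.2) and (2.3), every link satisfies

$$\mathbb E\rho_1-\mathbb E\rho_g\le\mathbb E\log\frac{e_1}{e_0}-\mathbb E\,d\Big(\frac{e_0}{g^e}\Big)\le G(R)+\frac{4M^2}{D}-\mathbb E\,d\Big(\frac{e_0}{g^e}\Big).$$

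Letting $D\to\infty$ proves the minimax identity.

If $g^e$ is a homogeneous function of the ES forecasts, then $e_{\lambda^*}/g^e$ depends on $X$ only. Therefore

$$\mathbb E\,d(e_0/g^e)\ge(1-4M/D)\,\mathbb E_R\,d(e_{\lambda^*}/g^e).$$

The link can be minimax only if the last expectation is zero, which proves uniqueness.

*Part (b).* Under encompassing, (2.3) gives $\mathbb EX_j\le\mathbb EB_j=1$. Thus $\mathbb EW_n(\lambda^*)\le1$, and Markov's inequality gives the level.

For the converse, we construct a law $Q$ of the ES forecasts that is compatible with encompassing and close to $P$. Let $\omega=\mathbb E_R[1/\lambda^{*\top}X]$, which is at most one by (A.3). Define

$$m(u)=\begin{cases}(1-\omega)/D&\text{if }u\in[M,D-M],\\ 1/D&\text{if }u\in[-M,M)\cup(D-M,D+M],\\ 0&\text{otherwise.}\end{cases}$$

Fix $\varepsilon\in(0,1)$. Let $Q_0$ be the measure with density $1/\lambda^{*\top}X$ with respect to $P$. Let $Q_1$ be the image of the measure $m(u)\,du/(1-\varepsilon)$ under the map $u\mapsto\exp(u)\,(\varepsilon,1,\dots,1)$.

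For $j\ge2$, consider the signed measure $E\mapsto\int_{\{\log e_j\in E\}}(X_j-1)\,dQ_0$ on $\mathbb R$. By (A.3), its Lebesgue density satisfies

$$\frac1D\,\mathbb E_R\Big[\frac{X_j-1}{\lambda^{*\top}X}\,\mathbf 1\{u+\log X_j\in[0,D]\}\Big]\le m(u).$$

Under $Q_1$ we have $X_j=\varepsilon$, so the corresponding density is $-m(u)$. Hence the normalization $Q$ of $Q_0+Q_1$ satisfies $\mathbb E_Q[e_1\mid e_j]\le e_j$ for all $j$. It has compact support.

The total mass of $Q_0+Q_1$ is at most $\kappa=(1+4M/D)/(1-\varepsilon)$. Therefore

$$dP\le\kappa\,(\lambda^{*\top}X)\,dQ.\tag{A.4}$$

Now define a test $\bar\varphi$ of the ES forecasts alone. It sets all VaR forecasts in $\varphi$ to $-1$, replaces the losses by independent copies of $N$, and averages over these copies. By Lemma A.1(ii), $|\mathbb E\varphi-\mathbb E\bar\varphi|\le2np$ in every model produced by the lemma.

Apply the lemma to $Q$ with $e_0=e_1$, and to $P$ with $e_0$ as in part (a). Letting $p\to0$ gives

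$$\mathbb E_Q\bar\varphi\le\delta\qquad\text{and}\qquad\inf_{\mathcal M^*(R)}\mathbb E\varphi\le\mathbb E_P\bar\varphi .$$

By (A.4),

$$\mathbb E_P\bar\varphi\le\mathbb P_R\big(\kappa^nW_n(\lambda^*)>b\big)+b\,\mathbb E_Q\bar\varphi .$$

Letting $D\to\infty$ and $\varepsilon\to0$, so that $\kappa\downarrow1$, proves (2.5).

*Part (c).* The objective $\mathbb E\log(\lambda^\top X)$ is zero at the first vertex. If all $\mathbb EX_j\le1$, it is nowhere positive, by Jensen's inequality. If $\mathbb EX_j>1$, its derivative from the first towards the $j$-th vertex is $\mathbb EX_j-1>0$. ∎

**Proof of Corollary 2.6.** Replacing $e_j$ by $\beta_je_j$ maps the stated class bijectively onto $\mathcal M(R_\beta)$, and it maps links to links. The expected loss of forecaster 1 falls from $\beta_1-1+\mathbb E\log e_1$ to $\mathbb E\log(\beta_1e_1)$, that is, by $d(\beta_1)$. The claim follows from Theorem 2.5(a). ∎

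**Proof of Proposition 2.8.** The weights $\hat\lambda_t$ are $\mathcal H_t$-measurable, and $W_t=W_{t-1}\hat\lambda_t^\top X_t$.

Under encompassing, (2.3) gives $\mathbb E[X_{j,t}\mid\mathcal H_t]\le\mathbb E[B_{j,t}\mid\mathcal H_t]=1$. Hence $(W_t)$ is a nonnegative supermartingale for $(\mathcal H_{t+1})$ with $W_0=1$. Ville's maximal inequality gives (a).

For (b), apply (A.2) with $\lambda=\hat\lambda_t$, take expectations using Assumption 2.7, and sum over $t$.

For uniform $\mu$, Cover and Ordentlich (1996) show that $W_n\ge(n+1)^{-(K-1)}\max_\lambda W_n(\lambda)$ for every sequence of nonnegative vectors $X_t$. The ergodic theorem, applied to $\log W_n(\lambda^*)$, gives (c). ∎

**Proof of Theorem 2.9.** *Upper bound.* If $\mu$ is uniform on the vertices, then $W_n\ge K^{-1}\prod_tX_{j,t}$ for every $j$. Proposition 2.8(b) and (2.2) give

$$\sum_t\mathbb E\rho_{c,t}\le\sum_t\mathbb E\log e_{j,t}+\log K=\sum_t\mathbb E\rho_{j,t}+\log K .$$

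*Lower bound.* We construct one model for each $J\in\{1,\dots,K\}$, in which forecaster $J$ encompasses the others. In periods $t\ge2$, let the losses be independent of the past and normal with ES one, and let everybody report the correct VaR and ES. By (2.3), no rule gains in these periods. It remains to specify the first period.

Fix $a>1$ and an integer $m\ge1$. Let $v(i,k)\in\mathbb R^K$ have $i$-th coordinate $a^k$ and all other coordinates $a^{k+1}$. In model $J$, the vector of ES forecasts equals

- $v(J,k)$ with probability $1/T$, for each $0\le k\le m$;
- $v(i,k)$ with probability $1/(aT)$, for each $i\ne J$ and $1\le k\le m$.

Here $T=1+m\tau$ and $\tau=1+(K-1)/a$.

Let $i\ne J$. On the event $\{e_i=a^k\}$, the ratio $e_J/e_i$ equals $a$ at $v(i,k)$, equals $1/a$ at $v(J,k-1)$, and equals one otherwise. Whenever $v(i,k)$ has positive probability, so does $v(J,k-1)$, and

$$\frac{a-1}{aT}+\frac{1/a-1}{T}=0 .$$

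Hence $\mathbb E[e_J\mid e_i]\le e_i$. Lemma A.1 with $e_0=e_J$ yields a model with ideal forecasts in which forecaster $J$ encompasses the others.

On the event $A$ of the lemma, all VaR forecasts equal $-1$. The rule's ES forecast at $v(i,k)$ is then a number $c_{ik}a^k$ that does not depend on $J$. By (2.3), the regret averaged over the $K$ models is at least

$$\frac{1-p}{KT}\sum_{i=1}^K\sum_{k=1}^m\Big\{d\Big(\frac1{c_{ik}}\Big)+\frac{K-1}{a}\,d\Big(\frac a{c_{ik}}\Big)\Big\}.$$

The term in braces equals $K/c_{ik}-\tau+\tau\log c_{ik}-(\tau-1)\log a$, and it is smallest at $c_{ik}=K/\tau$. In at least one model, the regret is therefore no less than

$$(1-p)\,\frac{m}{1+m\tau}\,\Big\{\tau\log\frac K\tau-(\tau-1)\log a\Big\}.$$

This tends to $\log K$ as $p\to0$, $m\to\infty$ and $a\to\infty$. ∎
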